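# The Update Cost of the GCV Filter in Regularized System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *generalized cross validation (GCV) filter* of Bottegal and Pillonetto updates the GCV score at a cost that does not grow with the number of data. When an impulse response of length $m$ is identified on-line, that cost is of order $m^2$. Fast least squares recursions do not reduce it, because the stable spline prior is not shift invariant. We show that, for every input, the score can be propagated at an amortized cost that is polylogarithmic in $m$, in the inverse accuracy and in the condition numbers of the problem. The construction couples a bank of filters with different regularization parameters so that the bank as a whole is shift invariant. We also prove lower bounds for branch-free filters, valid even at 5% accuracy. For slowly decaying stable spline kernels, order $\log m$ operations per sample are necessary. With arbitrary regressors, $m^2/4$ are necessary, so the original filter is optimal up to a constant. With an arbitrary kernel, $m/4$ are necessary, and the exponent of exact filtering is $\omega-1$, where $\omega$ is the exponent of matrix multiplication.

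## 1 Introduction

A finite impulse response (FIR) model of order $m\ge2$ is described by

$$
y_k=C_kg+\nu_k,\qquad C_k=(u_k,u_{k-1},\dots,u_{k-m+1}),
$$

where $g\in\mathbb R^m$ is unknown, $\nu_k$ is noise, and the input $u_k$ vanishes for $k\le0$. Let $Y_t$ and $\Phi_t$ collect the first $t$ outputs and the first $t$ rows $C_k$. The regularized estimate $\hat g_t$ minimizes

$$
\|Y_t-\Phi_tg\|^2+\gamma\,g^TP_0^{-1}g. \tag{1}
$$

A standard choice of $P_0$ is the first-order *stable spline kernel* [2, 3],

$$
[P_0]_{ij}=\alpha^{\max(i,j)},\qquad 0<\alpha<1. \tag{2}
$$

The parameters $\gamma>0$ and $\alpha$ can be tuned by GCV [4]. With $V_t=I+\Phi_tP_0\Phi_t^T/\gamma$, the sum of squared residuals, the degrees of freedom and the score are

$$
S_t=\|V_t^{-1}Y_t\|^2,\qquad \delta_t=t-\operatorname{Tr}V_t^{-1},\qquad \mathrm{GCV}_t=\frac{tS_t}{(t-\delta_t)^2}. \tag{3}
$$

Bottegal and Pillonetto [1] differentiated the Kalman equations with respect to $\gamma$ and obtained a filter that updates (3) at a cost independent of $t$. They applied it to (1)–(2), with one filter for each point of a parameter grid. Each filter spends order $m^2$ operations per sample. We ask how far this cost can be lowered.

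In the identification literature, direct evaluation of a tuning criterion takes $O(m^3)$ operations once the Gram matrix is known [5, 6]. Semiseparable methods are much faster [7, 8], but they need $\Phi_tP_0\Phi_t^T$ to inherit the structure of the kernel, which restricts the input. Krylov methods accept general inputs [9], but they are iterative and work off-line.

In adaptive filtering, recursive least squares can be run in $O(m)$ operations per sample [10], and block processing lowers this further [11]. Such methods require low *displacement rank* [12]. Writing $Z$ for the lower shift matrix, $P_0^{-1}-ZP_0^{-1}Z^T$ must have small rank. For the kernel (2), this matrix is tridiagonal with no zero on its subdiagonal, so its rank is at least $m-1$. The obstacle is the exponential decay that encodes stability.

Our main result removes this obstacle. We embed (1), up to an arbitrarily small error, in a multichannel problem of polylogarithmic displacement rank. To our knowledge, a nearly linear total cost with guaranteed accuracy for arbitrary inputs was not known for (2), even off-line. We then show that both the delay structure of the regressors and the structure of the kernel are needed. The table summarizes the cost per sample. Its last row refers to the setting of Section 4.1.

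| Regressors | Kernel | Upper bound | Lower bound |
|---|---|---|---|
| arbitrary | any fixed kernel | $O(m^2)$, from [1] | $m^2/4$ |
| delayed inputs | arbitrary | $m^{\omega-1+o(1)}$ | $m/4$; exponent $\omega-1$ if exact, set-up included |
| delayed inputs | stable spline | $O(\log^5m)$ | $\frac14\log_2m$ |

Several ideas come from earlier work. The embedding resembles the Floquet lifting of periodic systems [13], although the kernel here is not periodic. The multichannel problem is solved by combining the generalized Schur algorithm [12], doubling [14] and on-line convolution [15, 16], and we claim no novelty for that step. The lower bounds use the antipodal argument of nonlinear approximation theory [17] and the information transfer method [18]. Related bounds for convolution and for exact algebraic problems are in [19, 20]. The recursion for arbitrary kernels follows the look-ahead idea used in dynamic matrix inversion [21].

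Section 2 fixes the model and presents the new filter. Section 3 states its properties and the lower bounds, and Section 4 gives two examples. After the conclusions, the Appendix collects the proofs.

## 2 The coupled GCV filter

### 2.1 Kernel model and cost of a filter

We consider positive definite kernels of the form

$$
[P_0]_{ij}=\alpha^{(i+j)/2}c_{|i-j|},\qquad 0<\alpha\le1, \tag{4}
$$

with no further restriction on the sequence $c$. Let $\kappa$ be the condition number of $P_0$, and put

$$
N=\gamma P_0^{-1},\qquad \theta=\log(1/\alpha),\qquad L=(m-1)\theta .
$$

The ratio of the first and last diagonal entries of $P_0$ is $e^L$, so $L\le\log\kappa$. The minimum value of (1) is $J_t=Y_t^TV_t^{-1}Y_t$. Norms are Euclidean or spectral.

**Example 1 (Stable spline kernels).** The kernel (2) corresponds to $c_k=\alpha^{k/2}$. The matrix $[\rho^{|i-j|}]$, $0<\rho<1$, has its eigenvalues between $(1-\rho)/(1+\rho)$ and the reciprocal of this number. Hence, for (2),

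$$
\kappa\le16\,\alpha^{1-m}(1-\alpha)^{-2}. \tag{5}
$$

The diagonal/correlated kernel of [3] also has the form (4). So does the second-order stable spline kernel of [2], with $\alpha^3$ in place of $\alpha$.

By a *filter* we mean a sequence of instructions fixed before any data are seen. Each instruction applies a function, continuous on its domain, to at most two data values or earlier results. Old values remain available at no cost. Update $t$ starts when the $t$-th data arrive, and its output is the result of one of its instructions. Thus no delay is allowed. A set-up phase may precede the first update. The filter of [1] is of this type.

A filter has *update cost* $c$ if any $m$ consecutive updates use at most $cm$ instructions. It is *$(\varepsilon,\chi)$-accurate* if, for every $t$ and all data with $\|V_t\|\le\chi$, its instructions up to update $t$ are defined and its output is within $\varepsilon\,\mathrm{GCV}_t$ of $\mathrm{GCV}_t$.

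### 2.2 The filter

Increasing both indices in (4) by one multiplies the kernel by $\alpha$. Dividing $\gamma$ by $\alpha$ has the same effect on (1). In a bank of filters with logarithmically spaced values of $\gamma$, a shift of the lags can therefore be undone by sliding along the bank. We close the bank into a circle and slide by trigonometric interpolation. A Gaussian window keeps the data away from the point where the two ends meet.

Given $0<\varepsilon\le1/2$, set

$$
\Lambda=5\log\frac{m\kappa}{\varepsilon}+20,\qquad \ell=2L+8,\qquad d=\lceil2\ell\Lambda\rceil,\qquad r=2d+1. \tag{6}
$$

The channels are the points $x_j=j\ell/r$, $|j|\le d$. We write $[f]$ for the vector of the samples $f(x_j)$.

Let $R_a$ be the $r\times r$ matrix such that $R_a[q]=[q(\cdot+a)]$ for every trigonometric polynomial $q$ of period $\ell$ and degree at most $d$. It is real, and it is diagonal with unimodular entries in the discrete Fourier basis. So it is orthogonal and $R_aR_b=R_{a+b}$. With $a_i=(i-1)\theta$, define

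$$
\Gamma=\operatorname{diag}(e^{x_j/2}),\qquad \Omega_i=e^{-a_i/2}R_{a_i}\Gamma R_{-a_i},
$$

$$
\Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_m),\qquad \mathbf N=\Omega(N\otimes I_r)\Omega . \tag{7}
$$

The *coupled model* has a constant state $\mathbf g\in\mathbb R^{mr}$ and $r$ outputs:

$$
\mathbf y_k=(C_k\otimes I_r)\mathbf g+\boldsymbol\nu_k,\qquad \mathbf g\sim\big(0,(\zeta\mathbf N)^{-1}\big),\qquad \boldsymbol\nu_k\sim(0,I_r). \tag{8}
$$

Each pair gives a mean and a covariance, and the state and the noises are uncorrelated. The scalar $\zeta$ is auxiliary. If every $\Omega_i$ were replaced by $\Gamma$, model (8) would split into $r$ copies of (1), with parameters $\zeta\gamma e^{x_j}$.

Let $v$ be the unit vector of the central channel $j=0$, and let $w=[e^{-\Lambda x^2}]$. Denote by $\iota_k^v$ and $\iota_k^w$ the Kalman innovations of (8) for the output sequences $y_kv$ and $y_kw$, and by $F_k$ the innovation covariance. Below, a prime denotes $\partial/\partial\zeta$, and all quantities are evaluated at $\zeta=1$.

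**Coupled GCV filter**

*Initialization*

$$
\tilde S_0=0,\qquad\tilde\delta_0=0.
$$

*Update*

$$
\begin{aligned}
q_k&=(\iota_k^v)^TF_k^{-1}\iota_k^w, & \tilde\jmath_k&=v^TF_k^{-1}w,\\
\tilde S_k&=\tilde S_{k-1}+q_k-q_k', & \tilde\delta_k&=\tilde\delta_{k-1}+\tilde\jmath_k'/\tilde\jmath_k,\\
\widetilde{\mathrm{GCV}}_k&=k\tilde S_k/(k-\tilde\delta_k)^2 .
\end{aligned} \tag{9}
$$

The state covariance of (8) is never formed. The innovations are computed by the structured elimination of Section 6.2.

## 3 Update cost and lower bounds

### 3.1 Accuracy and cost of the coupled filter

The errors in (9) are controlled uniformly in time. No boundedness or excitation of the input is required.

**Proposition 1.** *Let $P_0$ have the form (4) and let $0<\varepsilon\le1/2$. For every $\gamma>0$, all input and output sequences, and every $t$,*

$$
|\tilde S_t-S_t|\le\varepsilon J_t,\qquad|\tilde\delta_t-\delta_t|\le\varepsilon t. \tag{10}
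$$

*These quantities can be computed by arithmetic operations, storing $O(mr^2)$ numbers, with update cost*

$$
O(r^3\log^2m)=O\Big((1+L)^3\log^3\frac{m\kappa}{\varepsilon}\,\log^2m\Big). \tag{11}
$$

*At any instant, a further $O(mr^3\log^2m)$ operations give a vector $\tilde g_t$ with $\|N^{1/2}(\tilde g_t-\hat g_t)\|^2\le\varepsilon^2J_t$.*

If $\|V_t\|\le\chi$, then $S_t\ge J_t/\chi$ and $t-\delta_t\ge t/\chi$. Running (9) with $\varepsilon/(5\chi)$ in place of $\varepsilon$ therefore gives an $(\varepsilon,\chi)$-accurate filter.

When $\alpha^m$ is very small, $\kappa$ is large. For the kernel (2) this causes no difficulty, because the remote lags can be discarded.

**Proposition 2.** *Let $P_0$ be given by (2) with $1/2\le\alpha<1$. For all $m$, $\gamma>0$, $\chi\ge1$ and $0<\varepsilon\le1/2$, there is an $(\varepsilon,\chi)$-accurate filter with update cost*

$$
O\Big(\log^8\frac{\chi}{\varepsilon(1-\alpha)}\Big).
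$$

*The implied constant is absolute.*

### 3.2 Lower bounds

The next two results do not charge the set-up phase. The first shows that some logarithmic dependence on the memory length of the kernel is unavoidable.

**Proposition 3.** *Let $P_0$ be given by (2). Let $n\le m$ be a power of two with $\alpha^n\ge1/2$. Every $\big(\frac1{20},\frac2{1-\alpha}\big)$-accurate filter uses at least $\frac14n\log_2n$ instructions in any $n$ consecutive updates.*

The second shows that a polylogarithmic cost is impossible if either structural assumption is dropped.

**Proposition 4.** *The following hold for $(\frac1{20},2)$-accurate filters.*

*(i) Fix any positive definite $P_0$, and let the rows $C_k$ be arbitrary data. Then each single update $t>m$ uses at least $m^2/4$ instructions.*

*(ii) Let the $C_k$ be delayed inputs, and let $P_0$ be an arbitrary positive definite matrix supplied during set-up. Then any $m$ consecutive updates use at least $m^2/4$ instructions.*

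Part (i) concerns the state space model of [1] with identity transition matrix and no process noise. On that class, the filter of [1] is optimal up to a constant factor.

### 3.3 Exact filters for arbitrary kernels

The delay structure alone already gives a subquadratic cost. Let $\omega<2.38$ be the exponent of real matrix multiplication.

**Proposition 5.** *In the setting of Proposition 4(ii), consider filters that return $\mathrm{GCV}_t$ exactly and use only arithmetic operations. For every $\beta>\omega$ there is such a filter with set-up cost $O(m^\beta)$ and update cost $O(m^{\beta-1})$. For $\beta<\omega$ there is none.*

## 4 Examples

### 4.1 Slowly decaying impulse responses

Let $m$ be a power of two and take (2) with $\alpha=2^{-1/m}$, so that all $m$ lags matter. Then $1-\alpha\ge1/(2m)$ and $L\le\log2$, and (5) gives $\kappa\le128m^2$.

Fix $c>1$ and suppose that $m^{-c}\le\varepsilon\le1/20$ and $4m\le\chi\le m^c$. By Propositions 1 and 3, the least update cost of an $(\varepsilon,\chi)$-accurate filter lies between

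$$
\tfrac14\log_2m\qquad\text{and}\qquad O(\log^5m).
$$

With the same kernel and accuracy but arbitrary regressors, it is $\Theta(m^2)$.

### 4.2 Off-line tuning

Suppose that $t$ samples are available, with $|u_k|\le1$, and use (2) with $\alpha\ge1/2$. We may take $m\le t$, since later columns of $\Phi_t$ vanish. This also covers infinite impulse responses.

The entries of $P_0$ sum to at most $2/(1-\alpha)^2$, so $\|V_t\|\le1+2t/(\gamma(1-\alpha)^2)$. By Proposition 2, all the scores $\mathrm{GCV}_1,\dots,\mathrm{GCV}_t$ are obtained with relative error $\varepsilon$ in

$$
O\Big(t\log^8\frac{t(1+1/\gamma)}{\varepsilon(1-\alpha)}\Big)
$$

operations.

The filter (9) also serves the marginal likelihood, which depends on the data through $J_t$ and $\log\det V_t$. By Lemma 8, $\sum_{k\le t}q_k$ is within $\varepsilon J_t$ of the former, and $-\sum_{k\le t}\log\tilde\jmath_k$ is within $\varepsilon t$ of the latter.

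## 5 Conclusions

The quadratic cost of the GCV filter is unavoidable for general regressors. In system identification it falls to $m^{\omega-1+o(1)}$ for every kernel. For stable spline kernels it falls to a polylogarithm, and it cannot fall below a logarithm.

The upper bounds are amortized counts in exact arithmetic. The constants in (6) were chosen to simplify the proof, and they make the construction uncompetitive at orders such as the $m=200$ used in [1]. We have not studied rounding errors. The lower bounds do not cover randomization or data-dependent branching. The exact power of the logarithm remains open.

## 6 Appendix

### 6.1 Derivation of the coupled filter

We first bound a regularized estimate whose parameter is complex.

**Lemma 6.** *Let $\Phi$ and $Y$ be real, let $N$ be any real positive definite matrix, and put $J=\min_g\|Y-\Phi g\|^2+g^TNg$. If $s\ne0$ and $\operatorname{Re}s\ge0$, then*

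$$
\|(\Phi^T\Phi+sN)^{-1}\Phi^TY\|\le\max(1,|s|^{-1})\sqrt{2J/\lambda_{\min}(N)} .
$$

**Proof.** Call the vector on the left $g(s)$. Let $\mu_i$ be the eigenvalues of $\Phi N^{-1}\Phi^T$, and $\eta_i$ the coordinates of $Y$ in an orthonormal eigenbasis. Then

$$
J=\sum_i\frac{\eta_i^2}{1+\mu_i},\qquad\|N^{1/2}g(s)\|^2=\sum_i\frac{\eta_i^2\mu_i}{|\mu_i+s|^2}.
$$

Now use $|\mu+s|^2\ge\min(1,|s|^2)(1+\mu^2)$ and $\mu/(1+\mu^2)\le2/(1+\mu)$. ∎

The next lemma shows that the coupling has almost no effect on smooth, localized functions of the channel. Call $f$ *$M$-regular* if it is analytic in a neighbourhood of the strip $|\operatorname{Im}z|\le1$ and satisfies $\|f(z)\|\le Me^{-\Lambda|\operatorname{Re}z|}$ on the strip. For $f$ with values in $\mathbb C^m$, the vector $[f]$ stacks the samples of its $m$ components. From (6) we have $8\le\ell\le\Lambda$, $\Lambda\ge20$ and $r\le5\Lambda^2$.

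**Lemma 7.** *Let $f$ take values in $\mathbb C^m$. If $f$ and $f_1(z)=e^{z/2}f(z)$ are $M$-regular, then*

$$
\|(\Omega-I_m\otimes\Gamma)[f]\|\le16\sqrt{mr}\,Me^{\ell/4-4\Lambda}.
$$

**Proof.** Let $h$ be scalar and 1-regular, and put $h^\circ(z)=\sum_{k\in\mathbb Z}h(z+k\ell)$. On the strip,

$$
|h^\circ|\le1+2\sum_{k\ge1}e^{-\Lambda(k-1/2)\ell}\le2 .
$$

Shifting the contour bounds the $k$-th Fourier coefficient of $h^\circ$ by $2e^{-2\pi|k|/\ell}$. On the real line, the Fourier sum $q$ of degree $d$ therefore satisfies

$$
|h^\circ-q|\le\ell e^{-2\pi d/\ell}\le e^{-4\Lambda}.
$$

If $x$ is real, $|x|\le\ell/2+L$ and $k\neq0$, then $|x+k\ell|\ge4+(|k|-1)\ell$. For such $x$ we get $|h^\circ(x)-h(x)|\le3e^{-4\Lambda}$, and so $|h(x)-q(x)|\le4e^{-4\Lambda}$. Since $R_a$ is orthogonal and translates $q$ exactly,

$$
\|R_a[h]-[h(\cdot+a)]\|\le8\sqrt r\,e^{-4\Lambda},\qquad|a|\le L. \tag{12}
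$$

Now let $h$ and $h_1$ be the $i$-th components of $f/M$ and $f_1/M$, and put $a=a_i\in[0,L]$. We have $\Gamma[h]=[h_1]$ and $e^{-a/2}\Gamma[h(\cdot-a)]=[h_1(\cdot-a)]$. Hence

$$
(\Omega_i-\Gamma)[h]=e^{-a/2}R_a\Gamma\big(R_{-a}[h]-[h(\cdot-a)]\big)+R_a\big([h_1(\cdot-a)]-R_{-a}[h_1]\big).
$$

Apply (12) to both terms, use $\|\Gamma\|\le e^{\ell/4}$, and sum the squares over $i$. ∎

Fix $t$ and write $\Phi=\Phi_t$ and $\boldsymbol\Phi=\Phi\otimes I_r$. For $Y\in\mathbb R^t$ define

$$
\begin{aligned}
J(\zeta;Y)&=Y^T\big(I+\Phi(\zeta N)^{-1}\Phi^T\big)^{-1}Y,\\
\tilde J(\zeta;Y)&=(Y\otimes v)^T\big(I+\boldsymbol\Phi(\zeta\mathbf N)^{-1}\boldsymbol\Phi^T\big)^{-1}(Y\otimes w).
\end{aligned}
$$

Both functions are analytic for $\operatorname{Re}\zeta>0$.

**Lemma 8.** *For all $\Phi$ and $Y$, and all complex $\zeta$ with $|\zeta-1|\le1/2$,*

$$
|\tilde J(\zeta;Y)-J(\zeta;Y)|\le\frac{\varepsilon}{100}\,J(1;Y).
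$$

**Proof.** Write $J=J(1;Y)$, $b=\Phi^TY$ and $g(s)=(\Phi^T\Phi+sN)^{-1}b$. Let $\lambda_-$ and $\lambda_+=\kappa\lambda_-$ be the extreme eigenvalues of $N$. The eigenvalues of $\Omega$ lie in $[e^{-L/2-\ell/4},e^{\ell/4}]$, so

$$
\lambda_-e^{-L-\ell/2}I\preceq\mathbf N\preceq\lambda_+e^{\ell/2}I. \tag{13}
$$

Consider the windowed regularization path

$$
f(z)=e^{-\Lambda z^2}g(\zeta e^z).
$$

On the strip, $|\arg(\zeta e^z)|\le\pi/6+1<\pi/2$, so Lemma 6 applies. For $x=\operatorname{Re}z$ and $k\in\{0,\frac12,1\}$ it gives

$$
\|e^{kz}f(z)\|\le2\sqrt{2J/\lambda_-}\;e^{\Lambda-\Lambda x^2+|x|}\le Me^{-\Lambda|x|},\qquad M:=2e^{2\Lambda}\sqrt{2J/\lambda_-}.
$$

Thus $f$, $e^{z/2}f$ and $e^zf$ are $M$-regular.

Put $\mathbf A=\Phi^T\Phi\otimes I_r+\zeta\mathbf N$. The definition of $g$ gives $(\Phi^T\Phi\otimes I_r+\zeta N\otimes\Gamma^2)[f]=b\otimes w$. Therefore

$$
\mathbf A[f]=b\otimes w+\zeta\rho, \tag{14}
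$$

where

$$
\rho=\Omega(N\otimes I_r)(\Omega-I_m\otimes\Gamma)[f]+(\Omega-I_m\otimes\Gamma)[Ne^{z/2}f].
$$

Applying Lemma 7 to each term yields

$$
\|\rho\|\le32\sqrt{mr}\,\lambda_+Me^{\ell/2-4\Lambda}. \tag{15}
$$

Since $v^Tw=1$, the matrix inversion lemma gives

$$
J(\zeta;Y)=Y^TY-b^Tg(\zeta),\qquad\tilde J(\zeta;Y)=Y^TY-(b\otimes v)^T\mathbf A^{-1}(b\otimes w).
$$

Moreover $(b\otimes v)^T[f]=b^Tg(\zeta)$ and $\mathbf A^T=\mathbf A$. So (14) implies

$$
\tilde J(\zeta;Y)-J(\zeta;Y)=\zeta\,p^T\rho,\qquad p=\mathbf A^{-1}(b\otimes v).
$$

We bound $p$ by applying Lemma 6 to $\boldsymbol\Phi$, $\mathbf N$ and $Y\otimes v$. By (13), the trial vector $g(1)\otimes v$ shows that the corresponding minimum is at most $\kappa e^{\ell/2}J$. Hence

$$
\|p\|\le2\sqrt{2\kappa J/\lambda_-}\;e^{(\ell+L)/2}.
$$

Combining this with (15) and $|\zeta|\le3/2$,

$$
|\tilde J(\zeta;Y)-J(\zeta;Y)|\le384\,\kappa^{3/2}\sqrt{mr}\,e^{\ell+L/2-2\Lambda}J.
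$$

Finally, $e^{\ell+L}\le e^8\kappa^3$, $\sqrt r\,e^{-\Lambda}\le1$ and $e^{-\Lambda}=e^{-20}(\varepsilon/(m\kappa))^5$. Consequently

$$
384\,\kappa^{3/2}\sqrt{mr}\,e^{\ell+L-2\Lambda}\le384e^{-12}\varepsilon<\varepsilon/100, \tag{16}
$$

which proves the lemma. ∎

### 6.2 Proof of Proposition 1

We need an on-line form of structured Gaussian elimination. It combines the techniques of [12, 14–16], and we include a proof for completeness.

**Lemma 9.** *Let $\mathbf M$ be symmetric, with $n\times n$ blocks of order $r$ and invertible leading block submatrices. Put $\mathbf Z=Z\otimes I_r$ and suppose that*

$$
\mathbf M-\mathbf Z\mathbf M\mathbf Z^T=GKG^T,
$$

*where $K$ is a known symmetric matrix of order $O(r)$. Let $X$ be a right-hand side with at most two columns, and let the block rows of $[G\ X]$ be supplied one at a time. Then the $k$-th pivot of block Gaussian elimination and the $k$-th reduced block row of $X$ can be returned before row $k+1$ is supplied. The total cost is $O(r^3n\log^2n+r^2n\log^3n)$, with storage $O(r^2n)$.*

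**Proof.** Let $G_1$ and $X_1$ be the first block rows. The first block column of $\mathbf M$ is $c=GKG_1^T$, and the pivot is $\Delta=G_1KG_1^T$. One elimination step produces

$$
\mathbf M^+=\mathbf M-c\Delta^{-1}c^T,\qquad X^+=X-c\Delta^{-1}X_1 .
$$

The matrix $E=KG_1^T\Delta^{-1}G_1$ satisfies $E^2=E$, $EK=KE^T$ and $GEKG^T=c\Delta^{-1}c^T$. So $G^+=G(I-E)+\mathbf ZGE$ satisfies

$$
G^+K(G^+)^T=GKG^T-c\Delta^{-1}c^T+\mathbf Zc\Delta^{-1}c^T\mathbf Z^T=\mathbf M^+-\mathbf Z\mathbf M^+\mathbf Z^T .
$$

The first block rows of $\mathbf M^+$, $G^+$ and $X^+$ vanish. Deleting them, along with the first block column of $\mathbf M^+$, leaves a problem of the same form.

In terms of $W(z)=\sum_k[G_k\ X_k]z^{k-1}$, the step is right multiplication, modulo $z^n$, by

$$
\Theta_1(z)=\begin{pmatrix}I-E+zE&-KG_1^T\Delta^{-1}X_1\\0&I\end{pmatrix}.
$$

This matrix has degree at most one and depends only on $K$ and the first block row.

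We may take $n$ to be a power of two, stopping early if necessary. The following recursive procedure processes $n$ rows and also returns $\Theta_1\cdots\Theta_n$. For $n=1$ it performs the step above in $O(r^3)$ operations. For $n>1$:

1. Process the first $n/2$ rows recursively, obtaining their product $\Pi(z)$.
2. As the other rows arrive, compute the coefficients of degrees $n/2,\dots,n-1$ of $W\Pi$ and pass them to a second recursive call.
3. Multiply the two products.

For step 2, split $\Pi$ into its constant term and the segments with degrees in $[2^j,2^{j+1})$. The constant term is applied to each row on arrival. For each $j$, split $W$ into chunks with degrees in $[i2^j,(i+1)2^j)$. The product of such a chunk with segment $j$ affects only degrees at least $(i+1)2^j$. It can therefore be computed by FFT as soon as the chunk is complete and $\Pi$ is known, without delaying any output.

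Each $j$ costs $O(r^3n+r^2n\log n)$ in total, and so does step 3. Summing over $j$ and over the levels of the recursion gives the stated cost. The storage of the active calls is a geometric sum, bounded by $O(r^2n)$. ∎

*Accuracy.* Put $j_k(\zeta)=J(\zeta;e_k)$, where $t=k$ and $e_k$ is the last unit vector. By Cramer's rule, $j_k=\det V_{k-1}/\det V_k$, with $\gamma$ replaced by $\zeta\gamma$. Diagonalizing $V_t$ gives the identities on which [1] is based:

$$
S_t=J(1;Y_t)-J'(1;Y_t),\qquad\delta_t=-(\log\det V_t)'=\sum_{k\le t}\frac{j_k'}{j_k}. \tag{17}
$$

It also gives $0\le j_k'\le j_k$ at $\zeta=1$.

The block triangular factorization of the output covariance of (8) yields

$$
\tilde J(\zeta;Y_t)=\sum_{k\le t}q_k,\qquad\tilde J(\zeta;e_k)=\tilde\jmath_k .
$$

Let $\eta=\varepsilon/100$. By Lemma 8 and Cauchy's estimate, at $\zeta=1$ we have $|\tilde J-J|\le\eta J$ and $|\tilde J'-J'|\le2\eta J$, for every $Y$. Hence

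$$
|\tilde S_t-S_t|\le3\eta J_t,\qquad\Big|\frac{\tilde\jmath_k'}{\tilde\jmath_k}-\frac{j_k'}{j_k}\Big|\le\frac{3\eta}{1-\eta}.
$$

This proves (10).

*Reduction to elimination.* Divide time into blocks $s+1,\dots,s+m$, where $s$ is a multiple of $m$. Let $Q=\Phi_s^T\Phi_s$ and $b=\Phi_s^TY_s$. Let $U$ be the Toeplitz matrix with rows $C_{s+1},\dots,C_{s+m}$, and let $\bar Y$ contain the outputs of the block. Define

$$
M_0=\begin{pmatrix}Q&U^T\\U&-I\end{pmatrix},\qquad\mathbf M=M_0\otimes I_r+\zeta(\mathbf N\oplus0),\qquad X=\begin{pmatrix}b\\\bar Y\end{pmatrix}\otimes(v\ \ w).
$$

Put $\mathbf U=U\otimes I_r$ and $\mathbf A=Q\otimes I_r+\zeta\mathbf N$. Eliminating the first $m$ block rows leaves $-(I+\mathbf U\mathbf A^{-1}\mathbf U^T)$. This is minus the covariance of the errors made in predicting the new outputs of (8) from the old ones. The reduced right-hand side consists of those errors.

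It follows that pivot $m+k$ is $-F_{s+k}$, and that the corresponding reduced row is $(\iota^v_{s+k}\ \ \iota^w_{s+k})$. At $\zeta=1$ all pivots are definite, so they can be inverted without branching.

*Displacement of the data term.* Let $Z$ have order $2m$. For $2\le i,j\le m$ we have

$$
Q_{ij}-Q_{i-1,j-1}=-u_{s-i+2}u_{s-j+2},
$$

and the other three blocks of $M_0$ are Toeplitz. Therefore

$$
M_0-ZM_0Z^T=-\phi\phi^T+e_1h^T+he_1^T+e_{m+1}\bar h^T+\bar he_{m+1}^T . \tag{18}
$$

Here $\phi_i=u_{s-i+2}$ for $2\le i\le m$, and $\phi_i=0$ otherwise. The vectors $h$ and $\bar h$ are columns $1$ and $m+1$ of the left-hand side, with entries $1$ and $m+1$ halved.

The first $m+1$ entries of these vectors involve only the first and last columns of $Q$ and the inputs $u_{s-m+2},\dots,u_{s+1}$. For $k\ge2$, we have $h_{m+k}=u_{s+k}$ and $\bar h_{m+k}=-u_{s+k-m}$. Thus rows $1,\dots,m+k$ are available at time $s+k$, and the same holds for $X$. The two columns of $Q$ and the vector $b$ are updated once per block by three products with $U^T$, at cost $O(m\log m)$.

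*Displacement of the prior term.* By (4), $N_{ij}=e^{(a_i+a_j)/2}B_{ij}$, where $B$ is the inverse of a positive definite Toeplitz matrix. If $\psi$ is the first column of $B$, the Gohberg–Semencul formula (see [12]) states that

$$
B-ZBZ^T=(\psi\psi^T-\bar\psi\bar\psi^T)/\psi_1,\qquad\bar\psi=(0,\psi_m,\dots,\psi_2)^T,
$$

with $Z$ of order $m$. Padding $B$ with zeros adds one row and one column to this displacement. So $D=(B\oplus0)-Z(B\oplus0)Z^T$, of order $2m$, has rank at most four.

Put $\Gamma_i=R_{a_i}\Gamma R_{-a_i}$ for $1\le i\le2m$, and $\mathbf F=Z\otimes R_\theta$. By (7), block $(i,j)$ of $\mathbf N$ is $B_{ij}\Gamma_i\Gamma_j$: the exponential factors have cancelled. Since $\Gamma_i=R_\theta\Gamma_{i-1}R_\theta^T$ and $R_\theta$ is orthogonal,

$$
\mathbf M-\mathbf F\mathbf M\mathbf F^T=(M_0-ZM_0Z^T)\otimes I_r+\zeta\operatorname{diag}(\Gamma_i)(D\otimes I_r)\operatorname{diag}(\Gamma_i). \tag{19}
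$$

By (18), the right-hand side has the form $GKG^T$, with at most $9r$ columns in $G$ and with $K$ independent of the data.

*Cost.* The orthogonal matrix $\mathbf R=\operatorname{diag}(R_{a_i})$ satisfies $\mathbf R^T\mathbf F\mathbf R=Z\otimes I_r$. So Lemma 9 applies to $\mathbf R^T\mathbf M\mathbf R$ and $\mathbf R^TX$, with $n=2m$. Changing coordinates costs $O(r^3)$ per row. Since $r\ge\log m$, a block costs $O(mr^3\log^2m)$. Carrying the $\zeta$-derivative of each intermediate value multiplies this by a constant, which proves (11).

The set-up needs one Toeplitz solve [14], the matrices $R_{a_i}$ and $\Gamma_i$, and the window $w$. It costs no more than one block, counting elementary functions as single instructions.

*The estimate.* At time $t$, with $\zeta=1$ and the notation of Lemma 8, define

$$
\tilde g_t=(I_m\otimes v^T)\mathbf A^{-1}(b\otimes w).
$$

By (14), $\tilde g_t-\hat g_t=-(I_m\otimes v^T)\mathbf A^{-1}\rho$. Then (13), (15) and (16) give

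$$
\|N^{1/2}(\tilde g_t-\hat g_t)\|\le64\sqrt2\,\kappa^{3/2}\sqrt{mr}\,e^{\ell+L-2\Lambda}\sqrt{J_t}\le\varepsilon\sqrt{J_t}.
$$

To compute $\tilde g_t$, repeat the construction with $s=t$, $U=I$ and $\bar Y=0$. The factorizations (18) and (19) remain valid, since $U$ is Toeplitz. After $m$ elimination steps, the lower half of the second column of $X$ is $-\mathbf A^{-1}(b\otimes w)$. It can be read from the product $W\Theta_1\cdots\Theta_m$. ∎

### 6.3 Proof of Proposition 2

Let $\mathbf 1_i$ be the indicator vector of $\{1,\dots,i\}$. Then

$$
P_0=\sum_{i<m}\alpha^i(1-\alpha)\mathbf 1_i\mathbf 1_i^T+\alpha^m\mathbf 1_m\mathbf 1_m^T\succeq\alpha(1-\alpha)e_1e_1^T .
$$

If $\|V_t\|\le\chi$, the squared norm of the first column of $\Phi_t$ is therefore at most $\gamma\chi/(\alpha(1-\alpha))$. No other column is longer.

Let $\bar V_t$ be obtained by keeping only the first $n$ lags. Exactly $2i-1$ index pairs have maximum $i$, so

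$$
\|V_t-\bar V_t\|\le\frac{\chi}{1-\alpha}\sum_{i>n}(2i-1)\alpha^{i-1}\le\frac{\chi\alpha^{n/2}}{1-\alpha}\cdot\frac{1+\sqrt\alpha}{(1-\sqrt\alpha)^2}\le\frac{8\chi\alpha^{n/2}}{(1-\alpha)^3}=:\xi .
$$

Choose the least $n$ with $\xi\le\varepsilon/20$. Then $n\ge2$. If $n\ge m$, no lag is discarded.

Both $V_t$ and $\bar V_t$ dominate $I$. This gives

$$
\|\bar V_t^{-1}Y_t-V_t^{-1}Y_t\|\le\xi\|V_t^{-1}Y_t\|,\qquad(1-\xi)V_t\preceq\bar V_t\preceq(1+\xi)V_t .
$$

By (3), truncation multiplies the score by a factor in $[(1-\xi)^4,(1+\xi)^4]$, which is within $\varepsilon/4$ of one. An $(\varepsilon/2,\chi+1)$-accurate filter for the truncated model is thus $(\varepsilon,\chi)$-accurate for the original one.

By minimality of $n$,

$$
\alpha^{1-n}\le\Big(\frac{160\chi}{\varepsilon(1-\alpha)^3}\Big)^2 .
$$

Combine this with (5) and $\theta\ge1-\alpha$. For the truncated model, $L$, $\log\kappa$ and the logarithm of the order are all $O\big(\log\frac{\chi}{\varepsilon(1-\alpha)}\big)$. The claim follows from (11). ∎

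### 6.4 Proof of Propositions 3 and 4

We use the Borsuk–Ulam theorem: a continuous map from the unit sphere of a $D$-dimensional normed space to $\mathbb R^{k}$, with $k<D$, takes the same value at some pair of antipodal points.

If a filter of accuracy $1/20$ returns the same output for two scores $A\ge B$, then $19A\le21B$. Equivalently,

$$
A-B\le(A+B)/20. \tag{20}
$$

**Proposition 3.** Split the $n$ updates dyadically. Let $\mathcal I$ and $\mathcal I'$ be the two halves, each of length $h$, of a dyadic interval. Call a number *transferred* if it is received or computed during $\mathcal I$ and used as an operand during $\mathcal I'$. The instructions determine which numbers are transferred, independently of the data. We claim that there are at least $h$ of them.

Set all data before $\mathcal I$ to zero. The leading block of order $2h$ of $P_0$ is

$$
(I-\alpha Z)^{-1}\operatorname{diag}(\sigma_j)(I-\alpha Z)^{-T},\qquad\sigma_1=\alpha,\quad\sigma_j=\alpha^j(1-\alpha)\ \ (j\ge2).
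$$

Choose the input on $\mathcal I\cup\mathcal I'$ so that its lower triangular Toeplitz matrix is

$$
\sqrt{\gamma/(1-\alpha)}\;(I+Z^h)(I-\alpha Z).
$$

Let $t$ be the last instant of $\mathcal I'$. Up to a permutation, $V_t$ is the direct sum of an identity and $h$ blocks

$$
\begin{pmatrix}1+p_j&p_j\\p_j&1+p_j+q_j\end{pmatrix},\qquad p_j=\frac{\sigma_j}{1-\alpha},\quad q_j=\alpha^{j+h}.
$$

Block $j$ links the $j$-th instants of $\mathcal I$ and $\mathcal I'$. We have $1/2\le p_j\le\alpha/(1-\alpha)$ and $0<q_j\le1$, so $\|V_t\|\le2/(1-\alpha)$.

The $(\mathcal I',\mathcal I)$ block of $V_t^{-2}$ is a diagonal matrix $\Delta$, whose entries have modulus

$$
\frac{p_j(2+2p_j+q_j)}{(1+2p_j+q_j+p_jq_j)^2}\ge\frac{p_j}{2+3p_j}\cdot\frac{2+2p_j}{2+3p_j}\ge\frac17\cdot\frac23=\frac2{21}.
$$

Let the measurements on $\mathcal I$ form a unit vector $y\in\mathbb R^h$. If fewer than $h$ numbers are transferred, they coincide for some $y$ and $-y$. Continue both records with the measurements $\Delta y/\|\Delta y\|$ on $\mathcal I'$. Every operand used during $\mathcal I'$ is then the same for the two records, and so is the output at time $t$.

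The two records have the same $\delta_t$. Their values of $S_t$ are at most $2$ and differ by $4\|\Delta y\|\ge8/21$. This contradicts (20), which allows a difference of at most $1/5$, and proves the claim.

Each use of an operand is counted for at most one pair $(\mathcal I,\mathcal I')$, namely the pair that separates its creation from its use. Each of the $\log_2n$ levels contributes at least $n/2$ uses. An instruction has at most two operands, which gives the bound. ∎

**Proposition 4.** Let $H$ range over the symmetric matrices with zero trace and spectral norm one. This is the unit sphere of a space of dimension $D=m(m+1)/2-1\ge m^2/2$. Put

$$
W=\tfrac34I+\tfrac18H .
$$

Its eigenvalues lie in $[\frac58,\frac78]$, and its trace does not depend on $H$. In each part we show that at least $D$ previously available numbers must be read. This takes at least $D/2\ge m^2/4$ instructions.

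(i) Write $c_k=P_0^{1/2}C_k^T/\sqrt\gamma$. Let $c_1,\dots,c_m$ be the columns of $(W^{-1}-I)^{1/2}$. Put $c_k=0$ for $m<k<t$, and $y_k=0$ for $k<t$. All numbers available before update $t$ depend continuously on $H$. If that update reads fewer than $D$ of them, the values read coincide for some $H$ and $-H$.

Continue both records with $y_t=1$ and $c_t=c$. Here $c$ is an eigenvector of $H$ with eigenvalue $\pm1$ and $\|c\|^2=2/5$. Then $\|V_t\|\le\frac85+\frac25=2$. Also $Wc=\mu c$, with $\mu=5/8$ for one record and $\mu=7/8$ for the other. The matrix inversion lemma gives

$$
S_t=\frac{1+\frac25\mu(1-\mu)}{(1+\frac25\mu)^2},\qquad t-\delta_t=\tau-\frac{\frac25\mu^2}{1+\frac25\mu},\qquad\tau=t-\frac m4\ge\frac52 .
$$

The ratio of the two scores is

$$
\frac{7/10}{835/1458}\Big(\frac{\tau-49/216}{\tau-1/8}\Big)^2>1.11>\frac{21}{19},
$$

contradicting (20).

(ii) Consider the updates $s+1,\dots,s+m$. Take $P_0=\gamma(W^{-1}-I)$, set the data up to time $s$ to zero, and apply a unit impulse at time $s+1$. Then $V_{s+m}=I_s\oplus W^{-1}$, which has norm at most $8/5$.

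If these updates read fewer than $D$ previously available numbers, the values read coincide for some $H$ and $-H$. Let the last $m$ measurements form a unit eigenvector of $H$ with eigenvalue $\pm1$. The filter returns the same output for both kernels. The degrees of freedom are equal, so the scores have ratio $(7/5)^2$. This contradicts (20). ∎

### 6.5 Proof of Proposition 5

*Upper bound.* Regard $g$ as Gaussian with covariance $P_0/(\zeta\gamma)$, and the noise as Gaussian with unit variance. By (17), it suffices to compute the innovations and their variances, together with their $\zeta$-derivatives. The derivatives add a constant factor to the cost. Pad $g$ with zeros so that its length $n<2m$ is a power of two.

Define the free responses $z^s_j=\sum_{i>j}g_iu_{s+j-i+1}$. They involve only inputs up to time $s$, and

$$
y_{s+j}=z_j^s+\sum_{i\le j}g_iu_{s+j-i+1}+\nu_{s+j}.
$$

Put $\xi(s,k)=(g_1,\dots,g_k,z^s_1,\dots,z^s_k)$. Given the mean and covariance of this vector conditional on $Y_s$, we produce the next $k$ innovations on-line as follows.

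For $k=1$, this takes $O(1)$ operations. For $k=2h$, first recurse on the subvector $\xi(s,h)$. Once the first $h$ samples have arrived,

$$
z_j^{s+h}=z^s_{h+j}+\sum_{j<i\le h+j}g_iu_{s+h+j-i+1},\qquad j\le h,
$$

so $\xi(s+h,h)$ is a known linear function of $\xi(s,k)$. The same holds for the $h$ observed outputs, apart from their independent noises.

The conditional moments of $\xi(s+h,h)$ thus follow from a bounded number of matrix products and one positive definite inversion, all of order $O(k)$. These cost $O(k^\beta)$ operations [22], with no pivoting. Now recurse on $\xi(s+h,h)$.

The total cost satisfies $T(k)=2T(k/2)+O(k^\beta)$, so $T(n)=O(m^\beta)$. After every $n$ samples, the moments of $g$, and from them those of $\xi(s,n)$, are refreshed at the same cost.

*Lower bound.* Let $m=3n+1$ and, for $n\times n$ matrices $A_1,A_2,A_3$ near zero, put

$$
X=\begin{pmatrix}0&A_1&A_3^T\\A_1^T&0&A_2\\A_3&A_2^T&0\end{pmatrix},\qquad P_0=1\oplus(I+2X).
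$$

Apply an impulse of size $\sqrt\gamma$ at time one and take $Y_m=e_1$. Since $\operatorname{Tr}X=0$,

$$
\mathrm{GCV}_m=\frac m{\big(1+\operatorname{Tr}(I+X)^{-1}\big)^2}=\frac m{(m+\operatorname{Tr}X^2-\operatorname{Tr}X^3+\cdots)^2}.
$$

The homogeneous part of degree three is $2m^{-2}\operatorname{Tr}X^3=12m^{-2}\operatorname{Tr}(A_1A_2A_3)$.

A filter with the stated costs computes this function in $O(m^\beta)$ operations, with no division by zero at $X=0$. Propagating the homogeneous parts of degree at most three through its instructions, as in [23], computes $\operatorname{Tr}(A_1A_2A_3)$ in $O(m^\beta)$ operations.

The Baur–Strassen theorem [24] states that all first partial derivatives of a rational function can be computed within a constant factor of the cost of the function. The gradient with respect to $A_3$ is $(A_1A_2)^T$. Hence $\beta\ge\omega$. ∎
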